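# When Greedy Bayesian Clustering Collapses

Claude

*Autonomous unpublished manuscript*

**Summary.** Bayesian partition models are often fitted by starting from singletons and repeatedly making the merge with the highest posterior odds. We study this search under factorial cohesions, such as those of the Dirichlet process, and give broad conditions under which the first pair merged goes on to absorb the other units one at a time. For samples from any distribution on a compact set, any positive continuous likelihood with a compact parameter space, and any fixed prior, the dendrogram is eventually a single chain. For the conjugate Gaussian regression model, with either fixed or size-proportional hyperparameters, the chain takes all but $o(N)$ of the $N$ units under a class of light-tailed densities that includes every finite normal mixture. For two spherical normal groups with fixed means and a common shrinking variance we find the sharp threshold. With fixed hyperparameters the search collapses when the squared standardised separation is $\kappa\log N$ with $\kappa<2$, and its dendrogram recovers the groups when $\kappa>2$. With proportional hyperparameters it collapses for every $\kappa$, whereas ranking merges by weighted separation recovers the groups for every $\kappa$.

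**Keywords:** agglomerative clustering, Bayes factors, Bayesian hierarchical clustering, inconsistency, product partition models, separation measures.

## 1. Introduction

The partitions of a large data set cannot be enumerated, so the practical behaviour of a Bayesian partition model depends on the algorithm used to search them. A widely used choice is agglomerative hierarchical clustering (AHC), in which each step makes the merge most favoured by the posterior; see Heard et al. (2006) and, for a close variant, Heller and Ghahramani (2005).

Smith, Anderson and Liverani (2008) observed that this search can create a *junk cluster*, which attracts profiles of very different shapes. They traced one cause to the hyperparameters. They showed that, when these are made proportional to cluster size, the Bayes factor for merging two clusters of given sizes is governed by a separation measure. This leaves open whether the search then finds the groups in the data, since AHC also has to compare merges of different sizes.

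In this paper we show that in large samples it often does not, under either setting of the hyperparameters. Absorbing a unit makes a cluster strictly more attractive to a copy of that unit, and a large sample supplies near copies. The first cluster therefore keeps growing. Once it has $m$ members the partition prior adds about $\log m$ to the log odds of each further absorption, which eventually outweighs any fixed separation between groups. No outliers are needed, and the model may be correctly specified.

The closest earlier work is of three kinds.

- Blundell et al. (2010) noted the cascades in Bayesian binary trees and proposed non-binary trees to avoid them. Lee and Choi (2015) related Bayesian agglomeration to Bregman agglomeration (Telgarsky and Dasgupta, 2012) by letting the variance vanish on a fixed data set.
- Guarantees are available for some distance-based linkages; see Hartigan (1981) for single linkage and Großwendt et al. (2019) for the method of Ward (1963).
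- Miller and Harrison (2014) and Rajkowski (2019) study the posterior itself and its exact mode.

We know of no earlier large-sample description of the dendrogram produced by posterior odds. The failure found here belongs to the search: it can miss all but an exponentially small part of the posterior.

In the next section we define the search and the two conjugate settings. In section 3 we prove collapse, first for general models on compact sets and then for unbounded Gaussian profiles. In section 4 we determine how fast the separation of two groups must grow to prevent it. In section 5 we show that the separation measure of Smith et al. (2008), used directly, removes this threshold. Proofs are in Appendix A.

## 2. Greedy Search over Partitions

### 2.1. Cohesions and scores

Let $y_1,\dots,y_N$ be the data and write $\ell=\log N$. A cluster $c$ of $m$ units has marginal likelihood $L(c)$ and cohesion $\pi_m$. The posterior probability of a partition is proportional to $\exp\sum_c S(c)$, where
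$$S(c)=\log\pi_m+\log L(c).$$
Throughout we use the *factorial cohesions*
$$\pi_1=\alpha>0,\qquad \pi_{m+1}=(m+s)\pi_m,\qquad -1<s\le1 .$$
The choice $s=0$ gives the Dirichlet process. The choice $\alpha=s=1$ gives $\pi_m=m!$, as in Heard et al. (2006).

The log posterior odds for merging $c$ and $d$ are
$$\Omega(c,d)=S(c\cup d)-S(c)-S(d).$$
AHC starts from singletons and repeatedly merges a pair with the largest $\Omega$, breaking ties arbitrarily. The $N$ partitions visited are the *levels* of the dendrogram, and the most probable level is *reported*. Multiplying the prior by a positive function of the number of clusters does not change the dendrogram. Our statements about dendrograms therefore also cover Pitman–Yor priors.

We write $y$ for a singleton and $c+y$ for $c$ with one further unit of value $y$. A dendrogram is a *chain* if every merge after the first adds a singleton to the cluster just formed.

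DEFINITION 1. *AHC* collapses *if, with probability tending to one, its first $N-o(N)$ merges form a chain and the reported partition has a cluster of $N-o(N)$ units.*

After a collapse, no level contains two clusters that each hold a non-vanishing share of the data. Cutting the dendrogram elsewhere cannot help.

### 2.2. The conjugate model under two scalings

Let the data be profiles in $\mathbb R^r$. Let $\mathcal M$ be the column space of the design matrix, of dimension $p\ge1$, and let $H$ be the orthogonal projection onto it. Within a cluster of size $m$ the $g$-prior model is
$$y\mid\mu,\sigma^2\sim N(\mu,\sigma^2I),\qquad \mu\mid\sigma^2\sim N(0,\sigma^2H/g_m),\qquad \sigma^{-2}\sim Ga(a_m,b_m).$$
Fix $a,b,g>0$. The *default* setting is $(a_m,b_m,g_m)=(a,b,g)$. The *proportional* setting of Smith et al. (2008) is $(a_m,b_m,g_m)=m(a,b,g)$. Put
$$W_c=2b_m+\min_{\mu\in\mathcal M}\Big\{\sum_{y\in c}|y-\mu|^2+g_m|\mu|^2\Big\},\qquad v_c=\frac{W_c}{m},\qquad A_m=a_m+\frac{mr}2,$$
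and let $\mu_c$ be the minimiser. Then
$$L(c)=(2\pi)^{-mr/2}\Big(\frac{g_m}{g_m+m}\Big)^{p/2}\frac{b_m^{a_m}\,\Gamma(A_m)}{\Gamma(a_m)}\Big(\frac{W_c}2\Big)^{-A_m}.\tag{1}$$
In the proportional setting, for clusters of sizes $m$ and $n$, $\Omega(c,d)$ is a function of $(m,n)$ minus $A_1(m+n)\Delta(c,d)$. Here
$$\Delta(c,d)=\log v_{c\cup d}-\frac m{m+n}\log v_c-\frac n{m+n}\log v_d\tag{2}$$
is the separation measure of Smith et al. (2008).

## 3. How One Cluster Absorbs the Sample

### 3.1. The effect of a duplicate

LEMMA 1. *Suppose that units within a cluster are conditionally independent and identically distributed, with a prior that does not depend on cluster size, or that the proportional setting is used. Then for every cluster $c$ of size $m\geq1$ and every $y$,*
$$\Omega(c+y,y)\ \ge\ \Omega(c,y)+\tfrac12\log\frac{m+2}{m+1}.$$

See Appendix A.1 for the proof. Thus if adding $y$ to $c$ was the best merge, adding a near copy of $y$ next is better than every merge not involving the new cluster.

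### 3.2. General models on a compact set

Call a model as in Lemma 1 *bounded* on a compact metric space $\mathcal Y$ if $L$ is positive and continuous on each $\mathcal Y^m$, and the ratios $L(c+y)/L(c)$ are bounded away from zero over all data in $\mathcal Y$. This holds for every prior, conjugate or not, when the parameter space is compact and the sampling density is positive and jointly continuous. By (6) below it also holds for the proportional setting on every compact subset of $\mathbb R^r$.

THEOREM 1. *For a bounded model with factorial cohesions there are $\eta>0$ and $M<\infty$ with the following property. If every unit has at least $M$ others within distance $\eta$, then the dendrogram is a chain and the reported partition has one cluster. In particular, for independent samples from any distribution on $\mathcal Y$, this happens almost surely for all large $N$.*

See Appendix A.2 for the proof. Under proportional scaling the conclusion holds even for data consisting of exact copies of two different profiles.

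### 3.3. Unbounded profiles

Theorem 1 does not cover the default setting, where a tight cluster can give a distant unit an arbitrarily small predictive density. Nor does it cover unbounded data, where the default odds for merging two outliers tend to infinity. We now allow both.

Call a density $f$ on $\mathbb R^r$ *regular* if it is positive and continuously differentiable and there are $\beta,C,R_0>0$ such that
$$|\nabla\log f(y)|\le C|y|^{\beta-1},\qquad \langle y,\nabla\log f(y)\rangle\le-|y|^\beta/C\qquad\text{for }|y|\ge R_0 .$$
Every finite mixture of non-singular normal densities is regular with $\beta=2$, however far apart its components are.

THEOREM 2. *Let the profiles be independent with a fixed regular density. With factorial cohesions, AHC collapses in both the default and the proportional setting, for all $a,b,g>0$.*

See Appendices A.3 and A.4 for the proof.

### 3.4. The posterior mass that is missed

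The algorithm of Heller and Ghahramani (2005), known as BHC, uses $s=0$ and sums over the partitions *consistent* with its tree, meaning those whose clusters are all nodes of the tree. In our notation it sets $Z_y=e^{S(y)}$ and $Z_{c\cup d}=e^{S(c\cup d)}+Z_cZ_d$. It then ranks merges by
$$\Omega(c,d)+\log\rho_c+\log\rho_d,\qquad \rho_c=e^{S(c)}/Z_c .\tag{3}$$
The sum over consistent partitions gives a lower bound on the marginal likelihood of the Dirichlet process mixture. The ratio of that bound to the true value is the posterior probability of the consistent partitions.

For a set $E$ of positive probability, let $v(E)=\min_{\mu\in\mathcal M}\mathbb E(|Y-\mu|^2\mid Y\in E)$.

COROLLARY 1. *Under the assumptions of Theorem 2 and the default setting, the first $N-o(N)$ merges of BHC also form a chain with probability tending to one. Suppose in addition that some finite partition $\{E_j\}$ of $\mathbb R^r$ satisfies*
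$$\sum_jP(E_j)\Big\{\frac r2\log\frac{v(\mathbb R^r)}{v(E_j)}+\log P(E_j)\Big\}>0 .$$
*Then there is $\gamma>0$ such that, with probability tending to one, the partitions consistent with the AHC tree, or with the BHC tree, have total posterior probability at most $e^{-\gamma N}$.*

See Appendix A.4 for the proof. The displayed criterion is the spherical version of the limiting score of Noble and Rajkowski (2019). For example, the mixture $\frac12N(-2,1)+\frac12N(2,1)$ satisfies it with the two half-lines, since $v(\mathbb R)=5$ and $v(E_j)<1$.

## 4. How Much Separation Is Needed

No fixed separation between normal groups prevents collapse, so we let the standardised separation grow. Fix distinct $\theta_1,\theta_2\in\mathcal M$ and positive weights $p_1+p_2=1$. Let the profiles be independent with distribution
$$p_1N(\theta_1,\tau^2I)+p_2N(\theta_2,\tau^2I),\qquad \frac{|\theta_1-\theta_2|^2}{\tau^2}=\kappa\log N,\tag{4}$$
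where $\kappa>0$ is fixed. A partition *recovers the groups* if two of its clusters agree with the two components apart from $o(N)$ units. For every $\kappa$ this is an easy task, achieved by assigning each unit to the nearer mean.

THEOREM 3. *Under (4), with factorial cohesions and any $a,b,g>0$, the following hold.*

*(a) In the default setting, AHC collapses if $\kappa<2$.*

*(b) In the default setting, if $\kappa>2$ then with probability tending to one some level of the dendrogram recovers the groups.*

*(c) In the proportional setting, for every $\kappa$, with probability tending to one the dendrogram is a chain and one cluster is reported.*

See Appendix A.5 for the proof. The constant 2 has a simple origin. When a cluster holding the first group meets a typical unit of the second, the prior contributes $\log N$ to the log odds and the likelihood contributes $-\frac12\kappa\log N$. The harder part is (b). There we must show that the growing cluster cannot feed on both groups at once, and that it cannot later absorb the second group piece by piece.

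## 5. Ranking Merges by Separation

Part (c) is caused by the terms of $\Omega$ that depend only on cluster sizes. Dropping them gives a form of Bregman agglomeration (Telgarsky and Dasgupta, 2012), at the same cost per comparison.

THEOREM 4. *Under (4), suppose that each step merges a pair minimising $(m+n)\Delta(c,d)$, with $\Delta$ given by (2) in the proportional setting. Then for every $\kappa>0$ the level with two clusters recovers the groups with probability tending to one.*

See Appendix A.6 for the proof.

## 6. Conclusions

A Bayes factor can order merges of given sizes sensibly and still be a poor guide for a greedy search. In the settings studied here, the first cluster becomes a junk cluster because the sample is large. Proportional scaling does not prevent this. In the two-group model (4), however, its separation measure supplies a ranking that does.

Our results concern pure agglomeration with factorial cohesions in fixed dimension. They do not cover searches that split or reallocate clusters, unrestricted inverse-Wishart covariances, or the critical value $\kappa=2$. Theorem 3(b) finds a good level in the dendrogram, but does not assert that this level is the one reported.

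## Appendix A

The letters $C$ and $\gamma$ denote large and small positive constants. They may change from line to line, but do not depend on $N$ or on the clusters. We write $x\asymp x'$ for $\gamma x'\le x\le Cx'$.

### A.1. Proof of Lemma 1, and estimates for the conjugate model

The difference $\Omega(c+y,y)-\Omega(c,y)$ equals
$$\log\frac{m+1+s}{m+s}+\log\frac{L(c+y+y)L(c)}{L(c+y)^2}.$$
The first term is at least $\log\{(m+2)/(m+1)\}$. For a prior not depending on size, the second is non-negative by the Cauchy–Schwarz inequality.

For the proportional setting, let $T(y)=(Hy,|y|^2)$ and let $t_c=(t^{(1)},t^{(2)})$ be its average over $c$. Then $-\log v_c=F(t_c)$, where
$$F(t)=-\log\{2b+t^{(2)}-|t^{(1)}|^2/(1+g)\}$$
is convex. Let $J(x)=\log\Gamma(x)-(x-\frac12)\log x+x$. By (1), $\log L(c)$ is an affine function of $m$ plus
$$A_1mF(t_c)+J(A_1m)-J(am).$$
The term $mF(t_c)$ is jointly convex in $(m,mt_c)$, so its second difference along $c,\ c+y,\ c+y+y$ is non-negative.

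The trigamma function lies between $1/x+1/(2x^2)$ and $1/x+1/x^2$, so $0<J''(x)<1/(2x^2)$. The second difference of $J(A_1m)-J(am)$ is therefore at least
$$\tfrac12\log\frac{m(m+2)}{(m+1)^2}\ge-\tfrac12\log\frac{m+2}{m+1}.$$
This proves the lemma. ∎

We next collect consequences of (1). Let $\omega(y)=1+|y|^2$ and let $\bar\omega_c$ be its average over $c$. The definition of $W_c$ gives the following facts in both settings.

- $W_y\asymp\omega(y)$, and $W_c$ does not decrease when a unit is added.
- $|\mu_c|^2\le\bar\omega_c$ and $\gamma\bar\omega_c/m\le v_c\le C\bar\omega_c$. In the proportional setting $v_c\asymp\bar\omega_c$.
- At least half of the units of $c$ lie within $\sqrt{2v_c}$ of $\mu_c$.

In the default setting $W_{c+y}=W_c+D_c(y)$, where
$$D_c(y)=|(I-H)y|^2+\frac{m+g}{m+g+1}|Hy-\mu_c|^2$$
lies between $\frac12|y-\mu_c|^2$ and $|y-\mu_c|^2$. Hence, uniformly in $c$ and $y$,
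$$\Omega(c,y)=\log m+A_1\log\omega(y)-\frac r2\log v_c-A_{m+1}\log\Big(1+\frac{D_c(y)}{W_c}\Big)+O(1).\tag{5}$$
In the proportional setting, evaluating the minimum for $c+y$ at $\mu_c$ gives $v_{c+y}\le v_c+|y-\mu_c|^2/(m+1)$. Thus
$$(m+1)\Delta(c,y)\le|y-\mu_c|^2/v_c+\log(v_c/v_y),$$
while $\Omega(c,y)=\log m-A_1(m+1)\Delta(c,y)+O(1)$.

Put $a'=2A_1-A_2$. This equals $a$ in the default setting and $0$ in the proportional one. In both settings we obtain
$$\Omega(c,y)\ge\log m+a'\log\omega(y)-A_1\log^+\frac{\bar\omega_c}{\omega(y)}-C\frac{|y-\mu_c|^2}{v_c}-C.\tag{6}$$
For two singletons,
$$\Omega(x,y)=A_1\log\{\omega(x)\omega(y)\}-A_2\log\{\omega(x)+\omega(y)\}+O(1).\tag{7}$$
Since $|\nabla_yW_{c+y}|=2|y-\mu_{c+y}|\le2W_{c+y}^{1/2}$ and $W_{c+y}\ge\gamma\omega(y)$,
$$|\nabla_y\Omega(c,y)|\le Cm\,\omega(y)^{-1/2}.\tag{8}$$
Finally, Stirling's formula gives constants $k_0,k_1$ such that
$$S(c)=m\log m+k_0m+k_1\log m-A_m\log v_c+O(1).\tag{9}$$

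### A.2. Proof of Theorem 1

The following notation is used up to the end of A.5. Relabel the units so that the first merge forms $G_2=\{y_1,y_2\}$, with log odds $\Omega_1=\lambda$. Call the units outside $G_m$ *free*. Let $y_{m+1}$ maximise $\Omega(G_m,\cdot)$ over the free units, with ties broken as in the algorithm. Write $\Omega_m$ for the maximum and put $G_{m+1}=G_m+y_{m+1}$.

Every pair of singletons has log odds at most $\lambda$. So AHC follows the chain $G_2,G_3,\dots$ for as long as
$$\Omega_m\ge\lambda+1/10 .\tag{10}$$
Lemma 1 says that
$$\Omega(G_m,y_m)\ge\Omega_{m-1}+\tfrac12\log(1+1/m),\tag{11}$$
and the last term exceeds $1/5$ when $m=2$.

For a bounded model, $|\lambda|\le C$ and $\Omega(c,y)\ge\log m-C$. Choose $M_1\geq2$ so that (10) holds and $\Omega_m\ge1$ for all $m>M_1$. By uniform continuity there is $\eta$ such that moving $y$ by at most $\eta$ changes $\Omega(c,y)$ by less than $1/(10M_1)$ whenever $m\le M_1$.

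Take $M\ge M_1$. For $m\le M_1$ there is then a free unit within $\eta$ of $y_m$, and (10) follows from (11) by induction. So the dendrogram is a chain. If $M$, and hence $N$, is large enough, every sum $\Omega_m+\dots+\Omega_{N-1}$ is positive, so the last level is reported.

For the final assertion, cover the support by finitely many balls of radius $\eta/2$ and positive probability. Almost surely each of them eventually holds more than $M$ units. ∎

### A.3. Growth of the chain to a positive fraction of the data

Consider the following conditions on a data set, for fixed constants $C$ and $\varepsilon>0$ and a number $R\in[1,\ell^C]$.

(D1) Every unit has $|y|\le CR$. Either $R=1$, or every ball of radius $N^{-\varepsilon}$ centred in $\{|y|\le\varepsilon R\}$ holds at least $N^\varepsilon$ units.

(D2) Every unit has at least $\exp(\ell^{1/4})$ units within distance $CR\ell^{-2/3}$.

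(D3) If a ball holds $n$ units, where $\ell^{5/4}\le n\le\varepsilon N$, then the concentric ball with $C$ times the radius holds more than $2n$.

LEMMA 2. *Assume (D1)–(D3) and let $N$ be large. In both conjugate settings, (10) holds for $2\le m\le\varepsilon N$. Moreover $|\lambda|\le C\log\ell$, and there is $C_1$ such that $\Omega_m\ge1$ for $\ell^{C_1}<m\le\varepsilon N$.*

*Proof.* By (7), $|\lambda|\le C\log\ell$ and $\lambda\le a'\log R^2+C$. Write $\mu,v,\bar\omega$ for the statistics of $G_m$. We first note that
$$\text{if }2\ell^{5/4}\le m\le\varepsilon N,\text{ some free }y\text{ has }|y-\mu|^2\le Cv.\tag{12}$$
Indeed, the ball of radius $\sqrt{2v}$ about $\mu$ holds at least $m/2$ units. Either it or its enlargement in (D3) therefore holds more than $m$.

By (6) and (12), $\Omega_m\ge\log m-C\log\ell$ in this range. This settles $m>\ell^{C_1}$ for a large constant $C_1$.

For $m\le\ell^{C_1}$ we use induction. In this range the balls in (D1) and (D2) always contain free units. Call $y$ *central* if $R>1$ and $|y|\le\varepsilon R$. A unit that is not central has $\omega(y)\asymp R^2$. Let $\zeta<\min(1,\varepsilon^2)$ be a small positive constant.

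*Case 1: $y_m$ is central, or $m\le\ell^{1/4}$.* If $y_m$ is central, take a free unit within $N^{-\varepsilon}$ of it. Otherwise take one within $CR\ell^{-2/3}$. By (8), replacing $y_m$ by this unit in (11) costs at most $CmN^{-\varepsilon}$ or $Cm\ell^{-2/3}$ respectively. In each case the cost is $o(1/m)$. This gives (10) at $m=2$, and $\Omega_m\ge\Omega_{m-1}$ for larger $m$.

In the remaining cases $y_m$ is not central and $m>\ell^{1/4}$.

*Case 2: $\bar\omega\le\zeta R^2$.* Here $R>1$. By (D1) there is a free $y$ with $\omega(y)\asymp\bar\omega$, and so $|y-\mu|^2\le C\bar\omega$. In the proportional setting (6) gives $\Omega_m\ge\log m-C$, which suffices.

In the default setting put $x=\omega(y_m)/\bar\omega$. Then $x\ge\gamma/\zeta$, and $x\le m$ because $y_m\in G_m$. For small $\zeta$ we have
$$D_{G_m}(y_m)-D_{G_m}(y)\ge\gamma x\bar\omega,\qquad W_{G_m}+D_{G_m}(y)\le Cm\bar\omega .$$
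By (5),
$$\Omega(G_m,y)-\Omega(G_m,y_m)\ge A_{m+1}\log(1+\gamma x/m)-A_1\log x-C\ge\gamma x-A_1\log x-C.$$
The constants do not depend on $\zeta$, so this is positive when $\zeta$ is small. Now (11) gives $\Omega_m\ge\Omega_{m-1}$.

*Case 3: $\bar\omega>\zeta R^2$.* It suffices to find a free $y$ with $\omega(y)\asymp R^2$ and $|y-\mu|^2=O(v)$. Then (6) gives $\Omega_m\ge\lambda+\log m-O(1)$.

There is always a free $y$ with $|y-\mu|^2\le Cv$. For $m\ge2\ell^{5/4}$ this is (12). For smaller $m$ we have $v\ge\gamma\bar\omega/m$, so the radius in (D2) is $o(\sqrt v)$, and we apply (D2) to a member of $G_m$ within $\sqrt{2v}$ of $\mu$.

For this $y$ we have $\bar\omega\le4\omega(y)+Cv$. So it has the required properties if $v\le\zeta'R^2$, for a small enough constant $\zeta'$. If $v>\zeta'R^2$, use instead a free neighbour of $y_m$ supplied by (D2). ∎

LEMMA 3. *Conditions (D1)–(D3) hold with probability tending to one for a regular density, with $R=\ell^{1/\beta}$, and under (4), with $R=1$.*

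*Proof.* Balls form a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes (Boucheron et al., 2005, Theorem 5.1) imply that, with probability tending to one, the number $N_B$ of units in every ball $B$ satisfies
$$\tfrac12NP(B)-C\ell\le N_B\le2NP(B)+C\ell .\tag{13}$$
Neither the constant nor the probability bound depends on $P$.

Let $f$ be regular. Then $-\log f(y)\asymp|y|^\beta$ for large $|y|$. So $\max|y_i|\le CR$ with probability tending to one, and $f\ge N^{-1/4}$ on $\{|y|\le\varepsilon R+1\}$ for small $\varepsilon$. With (13) this gives (D1).

The two gradient bounds give a constant $\gamma_0>0$ such that
$$\log f(z+he)\ge\log f(z)+\gamma h|z|^{\beta-1}\tag{14}$$
whenever $|z|\ge2R_0$, $0\le h\le\gamma_0|z|$, and $e$ is a unit vector within $\gamma_0$ of $-z/|z|$.

The expected number of units with $|y|\le CR$ and $f(y)<1/(N\ell R^r)$ is $O(1/\ell)$, so we may assume there are none. Apply (14) at a non-central unit, with $h$ between $\frac12R\ell^{-2/3}$ and $R\ell^{-2/3}$. The ball $B$ of radius $R\ell^{-2/3}$ about that unit then has $NP(B)\ge\ell^{-C}\exp(\gamma\ell^{1/3})$. This gives (D2) for non-central units. For central ones it follows from (D1).

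By (13), condition (D3) follows, after decreasing $\varepsilon$, from this claim: there is $\varepsilon_0>0$ such that every ball with $P(B)\le\varepsilon_0$ has an enlargement by a fixed factor with probability at least $10P(B)$.

To prove the claim, let $B$ have radius $h$ and let $z$ maximise $f$ on its closure. Choose $K$ so that the cone in (14), taken with length $Kh$, has at least 20 times the volume of $B$.

- If $|z|\ge2R_0$ and $Kh\le\gamma_0|z|$, then $f\ge f(z)$ on that cone.
- If $|z|<2R_0$ and $h$ is below a small constant, then $f\ge f(z)/2$ within distance $Kh$ of $z$.
- Otherwise $h\ge\gamma(1+|z|)$. A fixed enlargement then contains the unit ball, whose probability exceeds $10\varepsilon_0$ for small $\varepsilon_0$.

Under (4), each component is a standard normal translated and scaled by $\tau\asymp\ell^{-1/2}$. The bound on $\max|y_i|$ and the proof of (D2) apply to each component with $\beta=2$, and give (D1) and (D2) with $R=1$. The claim is unaffected by translation and scaling, and passes to mixtures with fixed weights. This gives (D3). ∎

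### A.4. Proofs of Theorem 2 and Corollary 1

By Lemmas 2 and 3 the chain reaches size $\varepsilon N$. Let $m\ge\varepsilon N$. The law of large numbers gives $\bar\omega_{G_m}\le C$. Since $f$ is bounded, (13) gives $v_{G_m}\ge\gamma$. By (6) there is $\gamma_1>0$ such that every free unit with $|y|\le\gamma_1\sqrt\ell$ has $\Omega(G_m,y)\ge\ell/2$.

So (10) persists until all such units have been absorbed, say at size $m^*$. By Markov's inequality, with probability tending to one,
$$N-m^*\le N\exp(-\gamma\ell^{\beta/2}).\tag{15}$$
The first $\ell^{C_1}$ terms $\Omega_m$ are at least $-C\log\ell$, and all later terms before $m^*$ are at least 1. The level containing $G_{m^*}$ is therefore more probable than every earlier level. Every later level has a cluster containing $G_{m^*}$. This proves Theorem 2. ∎

In the default setting, (7) and (D1) give $\lambda\ge a\log R^2-C\to\infty$. A cluster formed by BHC with log odds at least $\lambda$ has $\log\rho\ge-\log(1+e^{-\lambda})>-1/10$, and singletons have $\rho=1$. By (3), (10) and induction, BHC follows the same chain up to $G_{m^*}$.

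Either tree has only $N-m^*$ internal nodes outside this chain. It therefore has at most $N2^{N-m^*}=e^{o(N)}$ consistent partitions. If such a partition splits $G_{m^*}$, the preceding proof shows that reuniting $G_{m^*}$ increases its score.

Now consider a partition with a cluster containing $G_{m^*}$, and let $S_0$ be the score of the one-cluster partition. By (9), (15) and (D1), that cluster has score $S_0+o(N)$. The other clusters contribute $O((N-m^*)\ell)=o(N)$. So the consistent partitions have total weight at most $\exp\{S_0+o(N)\}$.

By (9) and the law of large numbers, the partition induced by $\{E_j\}$ has score at least $S_0+2\gamma N$ for some $\gamma>0$. This proves Corollary 1. ∎

### A.5. Proof of Theorem 3

Part (c) follows from Theorem 1, (D1) and (D2). From now on we use the default setting, and write $\delta=|\theta_1-\theta_2|$.

Let the *core* $\mathcal K_j$ consist of the units from component $j$ that lie within $\tau\log\ell$ of $\theta_j$. Call the other units *strays*. We work on an event of probability tending to one on which (13) and (D1)–(D3) hold, together with the following.

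- There are at most $N\ell^{-10}$ strays, and $|\mathcal K_j|=(p_j+o(1))N$.
- The sums of squares of $\mathcal K_j$ about $\theta_j$ and about its own mean both equal $(r+o(1))\tau^2|\mathcal K_j|$.

Every set $c$ of $m$ units then satisfies
$$v_c\ge\gamma\tau^2(m/N)^{2/r}.\tag{16}$$
For $m\le C\ell$ this follows from $v_c\ge2b/m$. For larger $m$, apply (13) to the ball of radius $\sqrt{2v_c}$ about $\mu_c$, whose probability is at most $C(v_c/\tau^2)^{r/2}$.

**Step 1: the chain exhausts one core.** By Lemma 2 it reaches size $\varepsilon N$. Suppose that $m\ge\varepsilon N$ and that both cores have free units. Some core member of $G_m$ lies within $\sqrt{2v_{G_m}}$ of $\mu_{G_m}$, and a free unit of the same core lies within $2\tau\log\ell$ of that member. By (6) and (16), $\Omega_m\ge\ell-C\log^2\ell$. So the chain continues until it contains a whole core.

**Step 2: proof of (a).** Suppose that $G_m$ contains $\mathcal K_1$ and $n_2$ units of $\mathcal K_2$. Splitting the sum of squares within and between these two sets gives
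$$W_{G_m}\ge(r-o(1))\tau^2|\mathcal K_1|+\gamma n_2 .$$
Hence $v_{G_m}\ge(r-o(1))\tau^2$. A free core unit lies within $\delta+o(1)$ of $\mu_{G_m}$. By (5), while such a unit exists,
$$\Omega_m\ge\ell-(1+o(1))\frac{\delta^2}{2\tau^2}-C=(1-\kappa/2-o(1))\ell .$$
For $\kappa<2$ the chain therefore absorbs both cores. The statement about the reported partition follows as in A.4.

**Step 3: the chain commits to one core early.** Put $m_0=\lceil N\ell^{-3}\rceil$. For $m\ge m_0$, strays form a fraction $o(1)$ of $G_m$. Let $q_m$ be the fraction of $G_m$ that comes from $\mathcal K_2$, and let $q_0$ be a small constant.

If $q_m\le q_0$, then $|\mu_{G_m}-\theta_1|\le q_0\delta+o(1)$ and $v_{G_m}\le q_0\delta^2+o(1)$. For $x\in\mathcal K_1$ and $y\in\mathcal K_2$, (5) gives
$$\Omega(G_m,x)-\Omega(G_m,y)\ge A_{m+1}\frac{D_{G_m}(y)-D_{G_m}(x)}{W_{G_m}+D_{G_m}(y)}-C\ge\frac{\gamma}{q_0+o(1)}-C>0 .$$
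From then on no unit of $\mathcal K_2$ is added until $\mathcal K_1$ is exhausted. The same holds with the cores exchanged.

We claim that one core's fraction is at most $q_0$ at some $m\in[m_0,Qm_0]$, for a large constant $Q$. Suppose not. Up to a term that does not involve $y$, $\Omega(G_m,y)$ equals
$$\varphi_m(y)=-\log L(y)-A_{m+1}\log\{1+D_{G_m}(y)/W_{G_m}\}.$$
We can write $\varphi_m(y)=\Phi(y,t_{G_m},1/m)$, with $t_c$ as in A.1. On this range of $m$ the data are bounded and $v_{G_m}\ge\gamma$. So $\Phi$ is smooth with bounded derivatives, up to and including $1/m=0$, where
$$\Phi(y,t,0)=-\log L(y)-\frac{r\,|y-t^{(1)}|^2}{2(t^{(2)}-|t^{(1)}|^2)}.$$

Let $t(q)=(1-q)T(\theta_1)+qT(\theta_2)$, so that $t_{G_m}=t(q_m)+o(1)$. Direct calculation gives
$$\Phi(\theta_2,t(q),0)-\Phi(\theta_1,t(q),0)=\text{constant}+\frac r2\Big(\frac q{1-q}-\frac{1-q}q\Big),$$
whose derivative in $q$ is positive and bounded away from zero. Put $\xi_m=\varphi_m(\theta_2)-\varphi_m(\theta_1)$, and note that
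$$t_{G_{m+1}}-t_{G_m}=\{T(y_{m+1})-t_{G_m}\}/(m+1).$$
By Taylor's theorem, adding a unit of $\mathcal K_2$ raises $\xi_m$ by at least $\gamma/m$, and adding a unit of $\mathcal K_1$ lowers it by at least $\gamma/m$. Adding a stray changes it by $O(1/m)$.

Let $e_j(m)$ be the maximum of $\varphi_m(y)-\varphi_m(\theta_j)$ over the free units of $\mathcal K_j$. The set of free units only shrinks, so the bounds on the derivatives of $\Phi$ give
$$|e_j(m)|\le C\tau\log\ell,\qquad e_j(m+1)\le e_j(m)+C\tau\log\ell/m .$$
Hence the total variation of $e_j$ on $[m_0,Qm_0]$ is $o(1)$.

The quantity $X_m=\xi_m+e_2(m)-e_1(m)$ compares the best free units of the two cores. A unit of $\mathcal K_2$ is added only if $X_m\ge0$, and a unit of $\mathcal K_1$ only if $X_m\le0$. Each such step therefore raises $|X_m|$ by at least $\gamma/m$, less the absolute changes in $e_1$ and $e_2$. Steps that add strays contribute $o(1)$ in total.

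Summing gives $|X_{Qm_0}|\ge\gamma\log Q-o(1)$. But $|X_m|\le C$, and neither $\gamma$ nor $C$ depends on $Q$. For large $Q$ this is a contradiction, which proves the claim.

After relabelling the cores, AHC thus reaches a level with a cluster $G$ consisting of $\mathcal K_1$ and $O(N\ell^{-3})$ other units. From now on $G$ denotes the cluster containing $\mathcal K_1$, and $\kappa>2$.

**Step 4: two bounds on later merges.** Let $c$ and $d$ have sizes $n$ and $m$, and write $v'=v_{c\cup d}$ and $W'=W_{c\cup d}$. Then
$$\Omega(c,d)=\mathcal E-\frac r2\Big\{n\log\frac{v'}{v_c}+m\log\frac{v'}{v_d}\Big\}+O(\log\{2\min(n,m)\}),\tag{17}$$
where
$$0\le\mathcal E=(n+m)\log(n+m)-n\log n-m\log m\le m\log(eN/m).$$
This follows from (9). For the remainder, take $m\le n$ and use $2b/m\le v_d\le C$ and $2b\le W_c\le W'\le W_c+Cm$.

Call a cluster other than $G$ *clean* if at most a fraction $1/\ell$ of its units are strays. Our first bound is that, as long as $|G\setminus\mathcal K_1|\le N\ell^{-1.05}$, every clean $d$ of size $m$ satisfies
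$$\Omega(G,d)\le-\gamma N\log(1+\ell m/N).\tag{18}$$
Under this condition $n=|G|\asymp N$, $\mu_G=\theta_1+o(1)$ and $v_G=(r+o(1))\tau^2$.

Suppose first that $m\le N\ell^{-2}$. Then $W'\ge W_G+m(\delta^2-o(1))$, so $n\log(v'/v_G)\ge(1-o(1))m\kappa\ell/r$. Also $\log(v'/v_d)\ge-C\log\ell$. Thus (17) gives $\Omega(G,d)\le-(\kappa/2-1-o(1))m\ell$, as required.

Suppose next that $m>N\ell^{-2}$. Then $W_G+W_d\le CN\tau^2$ and $W'\ge W_G+W_d+\gamma m$. By concavity of the logarithm, the braces in (17) are at least $n\log(1+\gamma\ell m/N)$. Moreover $x\log(e/x)=o(\log(1+\ell x))$ uniformly on $[\ell^{-2},1]$, so $\mathcal E$ is negligible. This proves (18).

Our second bound is that, among any $k\ge2$ clusters with sizes in $[m,2m)$, some pair satisfies
$$\Omega(c,d)\ge-Cm\log\frac{\ell N}{km}.\tag{19}$$
By (17), it suffices to bound $v'/\min(v_c,v_d)$ by a fixed power of $\ell N/(km)$, a quantity which is at least $\ell$. If $k\le\ell^2$, any pair will do, by (16) and $v'\le C$.

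If $k>\ell^2$, at least $\gamma k/\ell$ of the clusters have $v_c$ in one dyadic range. Two of these have centres within $C(\ell/k)^{1/r}$ of each other. For this pair use (16) and $v'\le C(v_c+v_d+|\mu_c-\mu_d|^2)$. This proves (19).

**Step 5: $G$ absorbs few units in small clusters.** Put $m_1=N\ell^{-1.1}$. Call the first merge of $G$ with a clean cluster of size at least $m_1$ the *decisive* merge. We show by induction that $|G\setminus\mathcal K_1|\le9m_1$ until that merge, so that (18) remains valid.

The clusters absorbed by $G$ that are not clean contribute at most $\ell\cdot N\ell^{-10}$ units in total.

Let $m\le m_1$ be a power of two, and consider the first time that $G$ absorbs a clean cluster with size in $[m,2m)$. By (18), every available merge then has log odds at most $-\gamma\ell m$. By (19), each dyadic size class below $2m$ either has at most one cluster or holds at most $2\ell N^{1-\gamma}$ units. So clusters smaller than $2m$ hold at most $4m+C\ell^2N^{1-\gamma}$ units at that time.

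Any cluster with size in $[m,2m)$ that is absorbed then or later consists of such units. Summing over $m$ gives a total of at most $8m_1+o(m_1)$, which completes the induction. Since AHC ends with one cluster, the decisive merge must occur.

**Step 6: proof of (b).** Let the decisive merge join $G$ to a cluster $d$ of size $m\ge m_1$. Just before it, every available merge has log odds at most
$$-\gamma N\log(1+\ell m/N)\le-\tfrac12\gamma N\ell^{-0.1}.\tag{20}$$
By (19), each dyadic size class starting below $N\ell^{-0.2}$ therefore has at most one cluster or holds at most $2N\ell^{-2}$ units. So clusters smaller than $N\ell^{-0.2}$ hold $o(N)$ units in total.

Suppose that a cluster $c$ other than $G$ and $d$ has size $n\ge N\ell^{-0.2}$. Both $c$ and $d$ lie in $\mathcal K_2$ apart from strays, so
$$W_{c\cup d}\le CN\tau^2,\qquad W_{c\cup d}-W_c\le Cm\tau^2\log^2\ell .$$
With $v'=v_{c\cup d}$, the first inequality and (16) give
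$$n\log\frac{v'}{v_c}\le Cn\log\frac{eN}n\le CN,\qquad m\log\frac{v'}{v_d}\le Cm\log\frac{eN}m\le C\min(N,m\log\ell).$$
The second inequality and (16) give
$$n\log\frac{v'}{v_c}\le\frac{W_{c\cup d}-W_c}{v_c}\le Cm\ell^{0.4}\log^2\ell .$$
By (17), $\Omega(c,d)\ge-C\min(N,m\ell^{0.45})$.

Now $\min(1,x\ell^{0.45})=o(\log(1+\ell x))$ uniformly on $(0,1]$, as one sees by treating $x\le\ell^{-1/2}$ and $x>\ell^{-1/2}$ separately. This contradicts (20). So $d$ contains all but $o(N)$ of the units outside $G$, and the level before the decisive merge recovers the groups. ∎

### A.6. Proof of Theorem 4

We use a packing argument of the kind applied to other linkages by Ackermann et al. (2014), and work on the event of A.5.

The function $F$ of A.1 has a positive definite Hessian on a fixed compact convex set containing all the $T(y_i)$. Therefore
$$(m+n)\Delta(c,d)\asymp\frac{mn}{m+n}|t_c-t_d|^2 .$$
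The right side is the increase in the within-cluster sum of squares of $T$ caused by the merge. So each merge made increases that sum by at most $C$ times the least possible amount.

Let $U_k$ be this sum of squares at the level with $k$ clusters, plus $N\tau^2$. Let $m_c$ be the size of $c$ and put
$$h_c=\tau+\min_j|t_c-T(\theta_j)| .$$
The triangle inequality gives $\sum_cm_ch_c^2\le CU_k$.

If $k\ge3$, two of the three clusters with the smallest values of $m_ch_c^2$ have the same nearest point $T(\theta_j)$. Merging them costs at most $CU_k/k$.

For large $k$ we can do better. Classify the clusters by their nearest point and by the dyadic range of $h_c$, giving $k^*=O(\log\ell)$ classes. At least $k/2$ clusters have $m_ch_c^2\le CU_k/k$, and at least $k/(2k^*)$ of these share a class. If $k\ge4k^*$, two of them have $|t_c-t_d|\le Ch_c(k^*/k)^{1/(p+1)}$. Thus for every $k\ge3$,
$$U_{k-1}\le U_k\Big[1+\frac Ck\min\Big\{1,\Big(\frac{k^*}k\Big)^{2/(p+1)}\Big\}\Big].$$
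Since $U_N=N\tau^2$, multiplying these bounds gives $U_2\le N\tau^2(\log\ell)^C=o(N)$.

A cluster with $n_1$ units of $\mathcal K_1$ and $n_2$ units of $\mathcal K_2$ contributes at least $\gamma\min(n_1,n_2)$ to $U_2$. Each of the two clusters therefore lies in one core apart from $o(N)$ units. Together they cover both cores, so they recover the groups. ∎
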